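# Identification of Treatment Effects in Staggered Difference-in-Differences When Covariates Move Between Waves

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-in-differences (DiD) methods with time-varying covariates adjust for the values recorded at the waves of a panel. If the untreated trend responds to a covariate continuously, the unrecorded path between two waves is a confounder, and parallel trends can fail even given the covariates at both waves. We show that the panel nevertheless determines the law of this path, apart from its mean. The covariates follow group-specific diffusions with unknown constant volatility and unknown time-varying gradient drift. The untreated trend is an arbitrary bounded function of time and the current covariate. We derive the sharp identified set of the average treatment effect on the treated (ATT), which becomes a point once the gap between the group means of the covariate is known between waves. We also characterize when adjustment for the recorded covariates suffices, through the absence of an interaction in the propensity score. Both results rest on a new uniqueness theorem for the heat equation with a bounded time-dependent potential. We give a uniformly consistent estimator and show that the minimax rate in a Gaussian design is $(\log n)^{-1/2}$.

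## 1 Introduction

In staggered DiD, the untreated trend of an adopting group is borrowed from untreated units with similar covariates. Callaway and Sant'Anna (2021) develop this approach for baseline covariates, and Chen et al. (2025) derive the efficient estimator. For covariates that change over time, Caetano and Callaway (2024) condition a long difference on the covariates at its two endpoints. Caetano et al. (2026) allow covariates that respond to treatment, and Dukes et al. (2026) condition on the recorded history. Liu (2026) studies covariates whose values are recorded in bins.

Our starting point is Deng and Kang (2026). They observe that when each period's untreated change depends on that period's covariates, a long difference depends on the whole covariate path. Groups that share endpoints but travel differently between them are then not comparable. Their remedy is to impose parallel trends one period at a time.

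The same objection applies to a single period. A year is a long difference of twelve months, and the spacing of a panel is usually set by the survey, not by the process that generates the outcome. Zhang et al. (2011) raise the corresponding concern for sequential randomization. We therefore ask what can be learned when the path that shifts the trend is never observed.

The question involves recovering continuous-time dynamics from discrete observations, which is known to be delicate (Phillips, 1973). The standard positive results use time-homogeneous, reversible dynamics (Hansen and Scheinkman, 1995; Gobet et al., 2004; Nickl, 2024). Time homogeneity is poorly suited to DiD, where calendar effects are unrestricted and selection into adoption itself makes the dynamics of a group vary over time. We allow both the drift and the trend function to vary within a period, and we use one transition per period.

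The paper makes four contributions. (i) We give the sharp identified set of the group-period ATT and two conditions for point identification. One requires only an aggregate series of covariate means, and the other requires no additional data. (ii) We give a necessary and sufficient condition for parallel trends to hold at the observed frequency for every trend function. (iii) We prove that the solution operator of the heat equation over one time step determines a bounded time-dependent potential, up to a function of time. No decay, smoothness or smallness is needed. To our knowledge this theorem is new. (iv) We construct a uniformly consistent estimator and find the exact minimax rate in a Gaussian design.

Section 2 states the model and the identification results, and Section 3 treats estimation. Section 4 works through examples, including two in which an assumption is relaxed and identification fails. Section 5 discusses limitations. All proofs are in Supplementary Material A.

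## 2 Causal difference-in-differences in continuous time

### 2.1 Average treatment effects on the treated

Time $s$ runs over $[0,T]$. The panel has waves at $0,1,\ldots,T$, and period $k$ is the interval $[k-1,k]$. A unit has $G=g$ if its treatment starts in period $g$, and $G=\infty$ if it is never treated. Its potential outcomes at wave $k$ are $Y_k(g)$ and $Y_k(\infty)$, and $\Delta Y_k=Y_k-Y_{k-1}$.

A covariate $Z_s\in\mathbb R^d$ evolves continuously but is recorded only at the waves. We observe $n$ independent copies of $(G,Z_0,Y_0,\ldots,Z_T,Y_T)$. Time-invariant covariates can be handled by conditioning on them throughout.

Fix $1\le g\le t\le T$. The target is
$$
\tau_{g,t}=E\{Y_t(g)-Y_t(\infty)\mid G=g\}.
$$
Groupwise, periodwise, dynamic and overall ATTs are weighted averages of these effects. Assumptions 2–4 below are needed only for groups $g$ and $\infty$ in periods $k=g,\ldots,t$.

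### 2.2 Identification

**Assumption 1 (No anticipation, consistency and covariate exogeneity).** $Y_k=Y_k(\infty)$ for $k<G$, and $Y_k=Y_k(G)$ for $k\ge G$. The path of $Z$ is unaffected by treatment. Outcomes and covariates are integrable.

**Assumption 2 (Parallel trends in continuous time).** There are a bounded measurable function $h$ and functions $f_k$ with $f_k(Z_k)$ integrable, all common to the groups, such that
$$
\Delta Y_k(\infty)=f_k(Z_k)-f_{k-1}(Z_{k-1})+\int_{k-1}^k h(s,Z_s)\,ds+e_k,
\qquad E(e_k\mid Z_{k-1},Z_k,G)=0 .
$$

This combines the two structural models of Deng and Kang (2026). The covariate shifts the level of the outcome through $f_k$ and its rate of change through $h$. Unit fixed effects, calendar effects and treatment effects are unrestricted.

**Assumption 3 (Covariate dynamics).** Given $G=l$, in period $k$,
$$
dZ_s=\{\beta_l(s)+\Sigma_l\nabla U_l(s,Z_s)\}\,ds+\Sigma_l^{1/2}\,dW_s ,
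$$
where $W$ is a Brownian motion whose increments in the period are independent of $Z_{k-1}$. The matrix $\Sigma_l$ is positive definite, $\beta_l$ is continuous, and $\partial_sU_l$, $\nabla U_l$ and $\nabla^2U_l$ are continuous and bounded. All three objects are unknown and may change from period to period.

For a scalar covariate, every smooth drift can be matched on any bounded range of $z$, so the form of the drift is restricted only at infinity. For a vector covariate, the gradient form is a real restriction.

**Assumption 4 (Positivity).** Both groups have positive probability, and in each group $Z_{k-1}$ has an everywhere positive density.

Let $\bar\beta_l$ be the average of $\beta_l$ over period $k$. Define the *displacement* of group $l$ and the *centered path* by
$$
c_l(s)=\int_{k-1}^s\{\beta_l(u)-\bar\beta_l\}\,du,\qquad \widetilde Z_s=Z_s-c_G(s).
$$
The displacement is deterministic and vanishes at every wave. Write $r_g=c_g-c_\infty$ and $\widetilde h(s,z)=h\{s,z+c_\infty(s)\}$.

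Let $\mathcal R$ be the set of paths in $\mathbb R^d$ that vanish at the waves and are continuously differentiable on each period. For $r\in\mathcal R$, put
$$
\Gamma_k(r)=E\Big[f_k(Z_k)-f_{k-1}(Z_{k-1})+\int_{k-1}^k\widetilde h\{s,\widetilde Z_s+r(s)\}\,ds\;\Big|\;G=g\Big].
$$

**Theorem 1.** *Under Assumptions 1–4, the following hold.*

*(a) The law of the centered path over period $k$ is identified in both groups.*

*(b) The function $\widetilde h$ is identified up to an additive function of time, and $f_{k-1}$ and $f_k$ are identified up to constants. The functional $\Gamma_k$ is identified.*

*(c) The ATT satisfies*
$$
\tau_{g,t}=E(Y_t-Y_{g-1}\mid G=g)-\sum_{k=g}^t\Gamma_k(r_g). \tag{1}
$$
*Its identified set is exactly the set of values of (1) as $r_g$ ranges over $\mathcal R$. This set is an interval. Its endpoints are obtained by maximizing and minimizing $E\{\widetilde h(s,\widetilde Z_s+a)\mid G=g\}$ over $a\in\mathbb R^d$ separately at each $s$.*

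*(d) The ATT is point identified under either of the following conditions.*

- *(A) The mean gap $E(Z_s\mid G=g)-E(Z_s\mid G=\infty)$ is known for $s\in[g-1,t]$.*
- *(B) The difference $\beta_g-\beta_\infty$ is constant within each period.*

The groups may therefore differ between waves in the spread, shape and serial dependence of the covariate, and all these differences are recovered from the waves. Only the mean is lost. Condition (A) can be met from a published aggregate series, without unit-level data between waves. Condition (B) says that any within-period shock acting uniformly on all covariate values is common to the groups.

### 2.3 When the recorded covariates suffice

Let $\pi_{l,k}(x,y)=P(G=l\mid Z_{k-1}=x,Z_k=y)$.

**Theorem 2.** *Under Assumptions 3 and 4, the following are equivalent for period $k$.*

*(i) For every bounded $h$, the conditional mean $E\{\int_{k-1}^k h(s,Z_s)\,ds\mid Z_{k-1},Z_k,G\}$ is the same for $G=g$ and $G=\infty$.*

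*(ii) The conditional law of the whole path $(Z_s)_{k-1\le s\le k}$ given $(Z_{k-1},Z_k)$ is the same in the two groups.*

*(iii) $r_g=0$ in period $k$, and for some functions $a$ and $b$,*
$$
\log\frac{\pi_{g,k}(x,y)}{\pi_{\infty,k}(x,y)}=a(x)+b(y)\quad\text{almost everywhere.} \tag{2}
$$

Under Assumption 2, statement (i) is the parallel trends assumption of Deng and Kang (2026) for these two groups, with conditioning set $(Z_{k-1},Z_k)$, required for every trend function. Under (B), it is equivalent to (2) alone. It can then be examined without outcome data, by testing for an interaction between consecutive waves in the propensity score.

By (ii), the conclusion extends to untreated changes that depend on the hidden path through any integrable functional. If Assumption 3 holds with $[g-1,t]$ regarded as one period, the theorem also applies to the long-difference assumption of Caetano and Callaway (2024).

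Processes with the same bridges form a reciprocal class, and the passage from (ii) to (2) is familiar in that theory (Léonard et al., 2014). The new implication is the converse, from a single pair of waves to the entire bridge.

### 2.4 Connection with an inverse problem

Both theorems follow from one uniqueness result. Let $A=-\frac12\sum_i\partial^2/\partial z_i^2$. For a bounded measurable $q\times q$ matrix function $V_j$ on $[0,1]\times\mathbb R^d$, let $K_j(s',s)$ be the operator on $L^2(\mathbb R^d;\mathbb C^q)$ that carries a solution of
$$
\partial_su+Au+V_ju=0
$$
from time $s$ to time $s'\ge s$. Write $K_j(s)=K_j(s,0)$.

**Theorem 3.** *Let $d,q\ge1$. Suppose that*
$$
K_1(1)M_0=M_1K_2(1),
$$
*where $M_0$ and $M_1$ act by multiplication by bounded measurable matrix functions of $z$. Then there is a Lipschitz matrix function $M(s)$, not depending on $z$, with $M(0)=M_0$, $M(1)=M_1$ and*
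$$
\dot M(s)=M(s)V_2(s,z)-V_1(s,z)M(s)\quad\text{for almost every }(s,z).
$$
*In particular, if $q=1$ and $K_1(1)=K_2(1)$, then $V_1-V_2$ is a function of time alone.*

The closest results we know use special solutions and spatial localization. Isakov (1991) proves completeness of products of solutions on bounded domains. Caro and Ruiz (2024) recover a time-dependent potential with super-exponential decay from the initial-to-final map of the Schrödinger equation, for $d\ge2$. Albeverio and Marinelli (2005) recover a time-independent drift from transition probabilities observed at arbitrarily short times.

Our proof takes a different route. We show that the norm of a solution at an intermediate time is determined, up to a constant factor, by the operator $K(1)$. This step upgrades the logarithmic convexity of Agmon and Nirenberg (1967) by a three-lines argument, in the manner of complex interpolation (Calderón, 1964). The constant is the same in every exponentially weighted space. That uniformity forces the map from solutions of one equation to solutions of the other to be local.

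## 3 Estimation

### 3.1 Proposed estimator

For period $k$, let $\theta$ collect $f_{k-1}$, $f_k$ and $h$ together with $(\nu_l,\Sigma_l,\beta_l,U_l)$ for $l\in\{g,\infty\}$. Here $\nu_l$ is the density of $Z_{k-1}$ in group $l$, and we normalize $U_l(k-1,0)=0$. Given $L$, let $\Theta_L$ consist of the parameters such that:

- $L^{-1}e^{-L|z|^2}\le\nu_l(z)\le Le^{-|z|^2/L}$, and the eigenvalues of $\Sigma_l$ lie in $[L^{-1},L]$;
- $\beta_l$, $\partial_sU_l$, $\nabla U_l$, $\nabla^2U_l$, $f_{k-1}$, $f_k$ and $h$ are bounded by $L$ and $L$-Lipschitz;
- a specified one of the conditions (A) and (B) holds, with the given mean gap in case (A).

Let $\psi_1,\psi_2,\ldots$ list the sine and cosine functions of $(Z_{k-1},Z_k)$ with rational frequencies. Define
$$
m_j(\theta)=\big(E_\theta(\psi_j\mid G=g),\ E_\theta(\psi_j\mid G=\infty),\ E_\theta(\psi_j\Delta Y_k\mid G=\infty)\big),
$$
and let $\widehat m_j$ be its sample version. Averages over an empty group are set to zero. From a countable dense subset of $\Theta_L$, choose $\widehat\theta_k$ to minimize $\sum_j2^{-j}|\widehat m_j-m_j(\theta)|$ to within $1/n$. With $\gamma_k(\theta)=E_\theta\{\Delta Y_k(\infty)\mid G=g\}$, the estimator is
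$$
\widehat\tau_{g,t}=\frac{\mathbb P_n\{I(G=g)(Y_t-Y_{g-1})\}}{\mathbb P_n\{I(G=g)\}}-\sum_{k=g}^t\gamma_k(\widehat\theta_k),
$$
where $\mathbb P_n$ denotes the sample average.

### 3.2 Asymptotic properties

**Theorem 4.** *Consider the distributions that satisfy Assumptions 1–4, have parameter in $\Theta_L$ in each period, give both groups probability at least $1/L$, and have $E(Y_k^2)\le L$ at each wave. Then $E|\widehat\tau_{g,t}-\tau_{g,t}|\to0$ uniformly over these distributions.*

To determine a rate, we use the following *Gaussian design*. Let $T=d=1$, let both groups have probability $1/2$, and let $Z_0\sim N(0,1)$ in each group. The covariate is
$$
Z_s=Z_0+W_s+I(G=1)\,c(s),
$$
where $c$ is a known, nonzero, smooth function with compact support in $(0,1)$. Condition (A) holds. Let $\mathcal P$ be the class in which $|f_0|,|f_1|,|h|\le1$, the error $e_1$ is standard normal and independent of $(G,Z)$, and $E(\Delta Y_1^2\mid G=1)\le10$.

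**Theorem 5.** *In the Gaussian design there are constants $0<C_1<C_2$ such that, for all large $n$,*
$$
\frac{C_1}{\sqrt{\log n}}\le\inf_{\widehat\tau}\sup_{\mathcal P}E|\widehat\tau-\tau_{1,1}|\le\frac{C_2}{\sqrt{\log n}} .
$$
*The lower bound remains valid when $f_0=f_1=0$ and the derivatives of $h$ up to any fixed order are bounded by one.*

The upper bound is attained by an explicit weighting estimator, given in Supplementary Material A.5. The lower bound carries over to the class in Theorem 4 with this mean gap and $L$ large.

**Remark 1.** Faster rates return under finite-dimensional models. Suppose that $\widetilde h$ is a function of time plus a combination of bounded functions $h_1,\ldots,h_J$ that are linearly independent modulo functions of time. By Lemma 4 below, the imputed regressors
$$
E\Big\{\int_{k-1}^k h_j(s,\widetilde Z_s)\,ds\;\Big|\;Z_{k-1},Z_k,G=\infty\Big\}
$$
are linearly independent modulo functions of the form $a(Z_{k-1})+b(Z_k)$. If the $f_k$ also follow bounded linear models, the covariate laws are known and second moments are finite, least squares on these regressors yields a root-$n$ consistent estimator of the ATT.

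## 4 Examples

*Adoption driven by the current covariate.* Let all units follow the same diffusion, with drift $\Sigma\nabla U_0$. During $[0,T-1]$, adoption is triggered at a bounded hazard $\lambda(s,Z_s)$ and takes effect in the next period. Suppose $U_0$ and $\lambda$ are smooth with bounded derivatives.

From period $g$ on, group $g$ follows the common dynamics. The never-treated group is conditioned on survival, which adds $\Sigma\nabla\log\psi$ to its drift, where
$$
\psi(s,z)=E\Big\{\exp\Big(-\int_s^{T-1}\lambda(u,Z_u)\,du\Big)\;\Big|\;Z_s=z\Big\}.
$$
This is a time-varying gradient drift, so Assumption 3 and condition (B) hold. The potentials of the two groups, defined in (6) below, differ by $\lambda$. By Lemma 3 and Theorem 2, parallel trends given both waves fails for some $h$ in every period $g\le k\le T-1$ in which the hazard depends on the covariate. Theorem 1 still identifies the ATT from the panel alone.

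*Group-specific drifts.* Let $U_l=0$ and let the volatility be common. Then (2) holds, and only $r_g$ matters. A drift gap that is constant over the window gives $r_g=0$, while one that changes sign does not. These are continuous-time analogs of Designs 3 and 4 of Deng and Kang (2026). In the Gaussian design, adjustment for both waves has bias
$$
\int_0^1E\big[h\{s,Z_s+c(s)\}-h(s,Z_s)\mid G=\infty\big]\,ds .
$$

*Linear growth of $h$ cannot be allowed.* In the Gaussian design, take $h(s,z)=\pm a(s)z$, where $a$ is orthogonal to $1$ and $s$ but not to $c$. The two signs give the same law for the control data. They give counterfactual trends $\pm\int ac$ for the treated group.

*Volatility cannot be left unrestricted.* For $d=1$, replace the treated path by
$$
Z_s+\epsilon\,a(s)\big[\chi(Z_s)-E\{\chi(Z_s)\mid G=g\}\big].
$$
Here $a$ and $\chi$ are nonzero, smooth and compactly supported, $a$ vanishes outside the interior of period $g$, and $\epsilon$ is small. The result is a diffusion with the same recorded values and the same mean, but with state-dependent volatility. Its marginal laws between waves differ, so the counterfactual trend changes for some $h$. Adjusting the treatment effect leaves the observed data unchanged.

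## 5 Discussion

Under diffusion dynamics, the covariate path between waves is an unmeasured confounder whose influence is identified. The recorded values determine everything except a deterministic displacement, which group-level means supply.

The results suggest an order of analysis. One first checks (2) and considers whether the groups could have different displacements. If condition (iii) of Theorem 2 holds, the doubly robust estimators of Deng and Kang (2026) apply under their overlap and rate conditions. If it fails, the hidden path has to be accounted for. Theorem 5 shows that this can be very costly without further structure, so more frequent measurement or a model as in Remark 1 will usually be needed.

Several questions remain open. We prove a matching rate only in the Gaussian design; in the general class we have consistency and the lower bound. Theorem 2 is exact and gives no bias bound when (2) holds only approximately. Non-gradient drifts in several dimensions, jumps, and covariates affected by treatment are not covered. Finally, Assumption 2 makes the error mean-independent of both endpoint covariates, which is more than parallel trends given only the current covariate would require.

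## Supplementary Material A: Proofs

Throughout, $H=L^2(\mathbb R^d;\mathbb C^q)$ with norm $\|\cdot\|$. The equations below are heat equations with bounded lower-order coefficients. By standard parabolic regularity, their solutions are continuous in $H$ and belong to $H^1(\delta,1;H)\cap L^2(\delta,1;D(A))$ for every $\delta>0$.

### A.1 Two lemmas on evolution equations

The first lemma is classical (Lions and Malgrange, 1960; Agmon and Nirenberg, 1967). We include its short proof.

**Lemma 1.** *Let $\dot u+Au=F$ on $[0,1]$.*

*(a) If $\|F\|\le\kappa(\|u\|+\|A^{1/2}u\|)$ and $u(0)\ne0$, then $u$ never vanishes.*

*(b) If $\|F\|\le\kappa\|u\|$, then $\|u(s)\|\le C_\kappa\|u(0)\|^{1-s}\|u(1)\|^s$, where $C_\kappa$ depends only on $\kappa$.*

*Proof.* While $u\ne0$, set $N=\langle Au,u\rangle/\|u\|^2$. Since $\langle(A-N)u,u\rangle=0$,
$$
\dot N=\frac{-2\|(A-N)u\|^2+2\operatorname{Re}\langle(A-N)u,F\rangle}{\|u\|^2}\le\frac{\|F\|^2}{2\|u\|^2},
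\qquad
\frac{d}{ds}\log\|u\|=-N+\frac{\operatorname{Re}\langle F,u\rangle}{\|u\|^2}.
$$
In case (a), $\dot N\le\kappa^2(1+N)$. So $N$ and the derivative of $\log\|u\|$ would stay bounded on approach to a first zero of $u$, which is impossible.

In case (b), $u(0)=0$ implies $u=0$. Otherwise $\dot N\le\kappa^2/2$, so $\log\|u(s)\|+\kappa^2s^2/4$ is a convex function plus a $\kappa$-Lipschitz function. This gives the claim with $C_\kappa=\exp(\kappa^2/16+\kappa/2)$. ∎

**Lemma 2.** *Let $K$ be the solution operator for a matrix potential $V$ of norm at most $\kappa$. Constants $C$ depend only on $\kappa$.*

*(a) Let $J$ be bounded, and let $P$ be bounded, self-adjoint, nonnegative and injective. If $\|Jv\|\le L\|v\|$ and $\|K(1)Jv\|\le L\|Pv\|$ for all $v$, then*
$$
\|K(s)Jv\|\le CL\|P^sv\|,\qquad 0\le s\le1 .
$$

*(b) If $P=\{K(1)^*K(1)\}^{1/2}$, then $\|P^sv\|\le C\|K(s)v\|$.*

*Proof.* (a) For $m\in\mathbb Z$, let $v_m$ be the projection of $v$ on the spectral subspace $\{e^{-m-1}<P\le e^{-m}\}$. These subspaces are orthogonal and span $H$. By density, we may assume that only finitely many $v_m$ are nonzero. Set
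$$
F_m(s)=e^{ms}K(s)Jv_m .
$$
Both $\|F_m(0)\|$ and $\|F_m(1)\|$ are at most $L\|v_m\|$. Lemma 1(b) gives
$$
\sum_m\|F_m(s)\|^2\le CL^2\|v\|^2\quad\text{for every }s. \tag{3}
$$

Let $Q_m$ be the spectral projection of $A$ on $[m,\infty)$. Define the contractions
$$
D_m(u)=\begin{cases}e^{-u(A-m)}Q_m,&u>0,\\ -e^{-u(A-m)}(I-Q_m),&u<0.\end{cases}
$$
We have $\dot F_m+(A-m)F_m=-VF_m$. Integrate the $Q_m$ component forward from $0$ and the other component backward from $1$. This yields
$$
F_m(s)=e^{-s(A-m)}Q_mF_m(0)+e^{(1-s)(A-m)}(I-Q_m)F_m(1)+R_m(s),
$$
$$
R_m(s)=-\int_0^1D_m(s-u)V(u)F_m(u)\,du .
$$
For $0<|u|\le1$ and $w\in H$, the spectral theorem and a geometric series give
$$
\sum_m\|D_m(u)w\|^2\le\frac{\|w\|^2}{1-e^{-2|u|}}\le\frac{2\|w\|^2}{|u|}.
$$
The operators $D_m(u)$ are self-adjoint. Pairing with a unit vector $w$ and using the Cauchy–Schwarz inequality in $m$ together with (3), we obtain, for all real $\vartheta$,
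$$
\Big\|\sum_me^{im\vartheta}R_m(s)\Big\|\le CL\|v\|\int_0^1|s-u|^{-1/2}\,du\le CL\|v\|. \tag{4}
$$

Now consider the finite sum
$$
\Phi(\zeta)=\sum_m\big\{e^{-\zeta(A-m)}Q_mF_m(0)+e^{(1-\zeta)(A-m)}(I-Q_m)F_m(1)\big\}.
$$
It is bounded and continuous on the strip $0\le\operatorname{Re}\zeta\le1$ and holomorphic inside it. Moreover,
$$
\Phi(s+i\vartheta)=e^{-i\vartheta A}\sum_me^{im\vartheta}\{F_m(s)-R_m(s)\}.
$$
On the two boundary lines, the hypotheses and orthogonality give
$$
\Big\|\sum_me^{im\vartheta}F_m(0)\Big\|\le L\|v\|,
\qquad
\Big\|\sum_me^{im\vartheta}F_m(1)\Big\|\le L\Big\|P\sum_me^{m+im\vartheta}v_m\Big\|\le L\|v\|.
$$
Since $e^{-i\vartheta A}$ is unitary, (4) shows that $\|\Phi\|\le CL\|v\|$ on the boundary. The three-lines theorem extends this bound to the strip.

Taking $\vartheta=0$ and using (4) again gives $\|K(s)J\sum_me^{ms}v_m\|\le CL\|v\|$. Apply this inequality to the vector $\sum_me^{-ms}v_m$ in place of $v$. Its norm is at most $e\|P^sv\|$, which proves (a).

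(b) By Lemma 1(a), $K(1)$ is injective. Hence $P$ is injective and $K(1)=JP$ for an isometry $J$. The family $u\mapsto K(1,1-u)^*$ is the solution operator for the potential $V(1-u,z)^*$, and $K(1)^*J=P$. Part (a) therefore gives
$$
\|K(1,s)^*Jw\|\le C\|P^{1-s}w\| .
$$
Consequently,
$$
|\langle P^sv,P^{1-s}w\rangle|=|\langle K(1)v,Jw\rangle|=|\langle K(s)v,K(1,s)^*Jw\rangle|\le C\|K(s)v\|\,\|P^{1-s}w\|.
$$
The range of $P^{1-s}$ is dense, and (b) follows. ∎

### A.2 Proof of Theorem 3

Constants depend only on the bounds of $V_1,V_2,M_0,M_1$.

*Step 1: a comparison that is uniform over exponential weights.* Let $P=\{K_2(1)^*K_2(1)\}^{1/2}$. The hypothesis gives $\|K_1(1)M_0v\|\le C\|Pv\|$. Lemma 2(a) for $K_1$ and Lemma 2(b) for $K_2$ yield
$$
\|K_1(s)M_0v\|\le C\|P^sv\|\le C\|K_2(s)v\|.
$$

For $\alpha\in\mathbb R^d$, if $u$ solves the equation with potential $V_j$, then
$$
(s,z)\mapsto e^{\alpha\cdot(z+\alpha s)-|\alpha|^2s/2}\,u(s,z+\alpha s)
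$$
solves it with potential $V_j(s,z+\alpha s)$. The transformed solution operators satisfy the hypothesis of the theorem with multipliers $M_0(z)$ and $M_1(z+\alpha)$. This holds first on compactly supported data and then on $H$ by continuity. None of the bounds has changed. Hence, for $v\in C_c^\infty$,
$$
\|e^{\alpha\cdot z}K_1(s)M_0v\|\le C\|e^{\alpha\cdot z}K_2(s)v\|, \tag{5}
$$
with $C$ independent of $\alpha$ and $s$.

*Step 2: density.* Let $\omega(z)=1+e^{2\alpha\cdot z}$. We claim that $K_2(s)C_c^\infty$ is dense in $L^2(\omega\,dz)$. Suppose that $w_0\in L^2(\omega^{-1}dz)$ annihilates it. Then $w(u)=K_2(s,s-u)^*w_0$ solves the adjoint heat equation in $L^2(\omega^{-1}dz)$, with $w(0)=w_0$ and $w(s)=0$.

The first and second derivatives of $\log\omega$ are bounded. So $\omega^{-1/2}w$ solves a heat equation in $H$ with bounded coefficients of orders zero and one. Lemma 1(a) gives $w_0=0$, which proves the claim.

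*Step 3: locality.* By (5) and Step 2 with $\alpha=0$, there is a unique operator $S(s)$ on $H$, of norm at most $C$, such that
$$
S(s)K_2(s)=K_1(s)M_0 .
$$
In particular, $S(0)=M_0$ and $S(1)=M_1$.

Let $f\in H$ have compact support. Approximate it in $L^2(\omega\,dz)$ by elements of $K_2(s)C_c^\infty$. By (5) and Fatou's lemma,
$$
\|e^{\alpha\cdot z}S(s)f\|\le C\|e^{\alpha\cdot z}f\|\quad\text{for every }\alpha .
$$
Letting $\alpha\to\infty$ along a ray shows that $S(s)f$ is supported in every closed half-space that supports $f$.

Thus $S(s)$ preserves the functions supported in any given cube. Decomposing $H$ along a tiling by cubes shows that $S(s)$ commutes with the indicator of every dyadic cube, and hence with every bounded scalar multiplier. It is therefore multiplication by a matrix function $M(s,z)$ bounded by $C$.

*Step 4: the multiplier does not depend on $z$.* For $s<s'$,
$$
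S(s')K_2(s',s)=K_1(s',s)S(s),
$$
because the two sides agree on the dense range of $K_2(s)$.

Let $\phi_u$ be the $N(0,uI)$ density. By the Feynman–Kac formula, the kernel of $K_j(s',s)$ from $x$ to $y$ is $\phi_{s'-s}(y-x)$ times the Brownian-bridge mean of the time-ordered exponential of $-\int V_j$. This mean is $I+O(s'-s)$, uniformly in $(x,y)$. Equating kernels and canceling the positive factor $\phi_{s'-s}$ gives
$$
|M(s',y)-M(s,x)|\le C(s'-s)\quad\text{for almost every }(x,y).
$$
So the essential oscillations of $M(s,\cdot)$ and $M(s',\cdot)$ are at most $2C(s'-s)$. Letting the two times approach each other shows that $M(s,z)=M(s)$, and the same inequality shows that $M$ is Lipschitz.

Finally, substitute $K_1(s)M_0v=M(s)K_2(s)v$ into the two equations. For almost every $s$, and all $v$ in a countable dense set,
$$
(\dot M-MV_2+V_1M)K_2(s)v=0 .
$$
The range of $K_2(s)$ is dense, so the differential equation follows. If $q=1$ and $M(0)\ne0$, then $M$ never vanishes, and $V_2-V_1=\dot M/M$ depends only on time. ∎

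### A.3 Proofs of Theorems 1 and 2

Identify the period with $[0,1]$ and drop the group index. The centered path has drift $\Sigma\nabla\widetilde U$, where
$$
\widetilde U(s,z)=U\{s,z+c(s)\}+z^{\top}\Sigma^{-1}\bar\beta .
$$
Define the bounded potential
$$
V=\partial_s\widetilde U+\tfrac12\operatorname{tr}(\Sigma\nabla^2\widetilde U)+\tfrac12\nabla\widetilde U^{\top}\Sigma\nabla\widetilde U. \tag{6}
$$
By Girsanov's theorem and Itô's formula, the density of the centered path with respect to Brownian motion with covariance $\Sigma$ and the same starting point is
$$
\exp\Big\{\widetilde U(1,\widetilde Z_1)-\widetilde U(0,\widetilde Z_0)-\int_0^1V(s,\widetilde Z_s)\,ds\Big\}.
$$

This has two consequences. First, the bridge from $x$ to $y$ is the Brownian bridge reweighted in proportion to $\exp(-\int V)$. We write $E_V^{x,y}$ for its expectation. Second, the transition density between the waves is
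$$
p(x,y)=e^{\widetilde U(1,y)-\widetilde U(0,x)}k_V(x,y), \tag{7}
$$
where $k_V$ is the Feynman–Kac kernel. Since $V$ is bounded,
$$
\log k_V(x,y)=-\tfrac12(y-x)^{\top}\Sigma^{-1}(y-x)+O(1)
$$
uniformly in $(x,y)$.

We will use the following consequence of Fubini's theorem: if $a(x)+b(y)$ is essentially bounded, then so are $a$ and $b$.

**Lemma 3.** *Suppose two processes satisfy Assumption 3 and $\log(p/p')=a(x)+b(y)$ almost everywhere. Then $\Sigma=\Sigma'$, the difference $V-V'$ depends only on time, and the centered processes have the same bridges.*

*Proof.* By (7), $\log(k_V/k_{V'})=a_1(x)+b_1(y)$ for some $a_1$ and $b_1$. Taking a difference in $x$ and then in $y$ shows that
$$
(x-x')^{\top}(\Sigma^{-1}-\Sigma'^{-1})(y-y')
$$
is essentially bounded. Hence $\Sigma=\Sigma'$. It follows that $\log(k_V/k_{V'})$ is bounded, so $a_1$ and $b_1$ are essentially bounded.

Change coordinates so that $\Sigma=I$. Then $K_V(1)e^{-a_1}=e^{b_1}K_{V'}(1)$. Theorem 3 with $q=1$ shows that $V-V'$ depends only on time. Such a term cancels from the normalized bridge weights. ∎

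**Lemma 4.** *Let $V$ and $h$ be bounded and measurable. If*
$$
E_V^{x,y}\int_0^1h(s,\widetilde Z_s)\,ds=b(y)-a(x)\quad\text{almost everywhere},
$$
*then $h$ depends only on time, $a$ and $b$ are constant, and $b-a=\int_0^1h$.*

*Proof.* The functions $a$ and $b$ are essentially bounded, and we may take $\Sigma=I$. Let
$$
N=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad V_1=VI+hN,\qquad V_2=VI .
$$
Since $N^2=0$, the kernel of $K_1(1)$ is $k_V(x,y)[I-\{b(y)-a(x)\}N]$. Thus
$$
K_1(1)(I-aN)=(I-bN)K_2(1).
$$
Theorem 3 shows that $a$ and $b$ are constant and that $\dot M=-hNM$. The first row of $M$ therefore stays equal to $(1,0)$, and $h=-\dot M_{21}(s)$. Integrating gives $\int_0^1h=b-a$. ∎

*Proof of Theorem 1.* Consider two structures that generate the same observed law.

(a) By Assumption 4, their transition densities agree almost everywhere in each group. By Lemma 3, their centered bridges agree. Their endpoint laws also agree, which proves (a).

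(b) Assumptions 1 and 2 give
$$
E(\Delta Y_k\mid Z_{k-1}=x,Z_k=y,G=\infty)=f_k(y)-f_{k-1}(x)+E_{V_\infty}^{x,y}\int\widetilde h(s,\widetilde Z_s)\,ds .
$$
Subtract this identity for the two structures and apply Lemma 4. The two functions $\widetilde h$ differ by a function of time, and the functions $f_{k-1}$ and $f_k$ differ by constants. These differences cancel in $\Gamma_k$. Null sets do not affect $\Gamma_k$, because $\widetilde Z_s$ has a density. Together with (a), this proves (b).

(c) In group $g$, we have $h(s,Z_s)=\widetilde h\{s,\widetilde Z_s+r_g(s)\}$. Hence $E\{\Delta Y_k(\infty)\mid G=g\}=\Gamma_k(r_g)$. Summing over $k$ gives (1), so every value compatible with the data has the stated form.

Conversely, take $r\in\mathcal R$. On $[g-1,t]$, replace the path of group $g$ by $\widetilde Z_s+c_\infty(s)+r(s)$. This process satisfies Assumption 3, has relative displacement $r$, and has the same values at the waves. Keep the errors $e_k$ and all observed outcomes. Redefine the unobserved outcomes $Y_k(\infty)$, $k\ge g$, of this group through Assumption 2. The new structure satisfies every assumption and has the same observed law. Its ATT is (1) evaluated at $r$.

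The function $E\{\widetilde h(s,\widetilde Z_s+a)\mid G=g\}$ is bounded. It is continuous in $a$, because translation is continuous in $L^1$. Since $\mathcal R$ is convex, the identified set is an interval. The pointwise supremum and infimum over $a$ can be approached by measurable paths with rational values. Each such path is an almost everywhere limit of paths in $\mathcal R$. Bounded convergence gives the endpoints.

(d) Under (B), $r_g=0$. Under (A), $r_g(s)$ equals the known mean gap minus $E(\widetilde Z_s\mid G=g)-E(\widetilde Z_s\mid G=\infty)$, and the latter is identified by (a). ∎

*Proof of Theorem 2.* By Bayes' rule, (2) is equivalent to additivity of $\log(p_g/p_\infty)$. So (iii) implies (ii) by Lemma 3. It is immediate that (ii) implies (i).

Assume (i), and apply it to a countable measure-determining family of functions $h$. It follows that the conditional densities of $Z_s$ given the endpoints agree. For almost every $(s,z,x,y)$,
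$$
\frac{p_g(0,x;s,z)\,p_g(s,z;1,y)}{p_g(x,y)}=\frac{p_\infty(0,x;s,z)\,p_\infty(s,z;1,y)}{p_\infty(x,y)},
$$
where all the transition densities are positive. Fix one $(s,z)$ for which this holds for almost every $(x,y)$. Then $p_g/p_\infty$ factors into a function of $x$ and a function of $y$, which is (2).

By Lemma 3, the centered bridges agree. The two conditional laws of $Z_s$ are thus translates of each other by $r_g(s)$, and they are equal for almost every $s$. No probability law is invariant under a nonzero translation. By continuity, $r_g=0$. ∎

### A.4 Proof of Theorem 4

Equip $\Theta_L$ with weak convergence of the initial laws, convergence of the matrices, and locally uniform convergence of the functions listed in its definition.

The drifts are uniformly bounded and Lipschitz. Couple the initial values and Brownian motions, and apply Gronwall's inequality. This shows that the path laws depend continuously on $\theta$. Second moments are uniformly bounded, so mean paths also depend continuously on $\theta$. Conditions (A) and (B) are therefore closed. By the Prokhorov and Arzelà–Ascoli theorems, $\Theta_L$ is compact. The maps $m_j$ and $\gamma_k$ are continuous and uniformly bounded.

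Let $\varrho(\theta,\theta')=\sum_j2^{-j}|m_j(\theta)-m_j(\theta')|$. If $\varrho(\theta,\theta')=0$, the endpoint laws and the control regression coincide. The proof of Theorem 1 uses only these features of the data, so $\gamma_k(\theta)=\gamma_k(\theta')$. By compactness,
$$
\sup\{|\gamma_k(\theta)-\gamma_k(\theta')|:\varrho(\theta,\theta')\le\delta\}\to0\quad\text{as }\delta\to0 .
$$

At the true $\theta$, the moment conditions give $E\sum_j2^{-j}|\widehat m_j-m_j(\theta)|=O(n^{-1/2})$ uniformly. By the definition of $\widehat\theta_k$, we then have $E\varrho(\widehat\theta_k,\theta)=O(n^{-1/2})$. Since $\gamma_k$ is bounded, $E|\gamma_k(\widehat\theta_k)-\gamma_k(\theta)|\to0$ uniformly. The sample mean in $\widehat\tau_{g,t}$ has mean absolute error $O(n^{-1/2})$, also uniformly. ∎

### A.5 Proof of Theorem 5

Constants may depend on the function $c$.

*Upper bound.* The endpoint density in both groups is $p_0(x,y)=\phi_1(x)\phi_1(y-x)$. Its characteristic function is
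$$
\widehat p_0(\xi)=\exp\{-(\xi_1+\xi_2)^2/2-\xi_2^2/2\}.
$$
Extend $c$ by zero, and set
$$
\eta(\xi)=(\xi_1+\xi_2)\,c\Big(\frac{\xi_2}{\xi_1+\xi_2}\Big),
$$
with $\eta=0$ when $\xi_1+\xi_2=0$. This function is odd, homogeneous of degree one, and smooth away from the origin. Let $\rho$ be the real function with Fourier transform $\widehat\rho=\widehat p_0e^{i\eta}$.

We first bound the tails of $\rho$. Near the origin, the derivatives of order $j$ of $\widehat p_0(e^{i\eta}-1)$ are $O(|\xi|^{1-j})$. Take a smooth dyadic decomposition and write $w=(x,y)$. After four integrations by parts, the piece with $|\xi|\asymp2^{-m}$, $m\ge0$, contributes at most
$$
C2^{-3m}(1+2^{-m}|w|)^{-4}
$$
to $|\rho(w)|$. The remaining part is a Schwartz function. Summing over $m$ gives
$$
|\rho(w)|\le C(1+|w|)^{-3}. \tag{8}
$$

Now mix Brownian bridges using the signed endpoint density $\rho$. For every $s\in[0,1]$, the time-$s$ marginal of the mixture has Fourier transform
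$$
\widehat\rho\{(1-s)u,su\}\,e^{-s(1-s)u^2/2}=e^{-(1+s)u^2/2+iuc(s)}.
$$
This is the characteristic function of $Z_s$ in the treated group. By Assumption 2,
$$
E\{\Delta Y_1(\infty)\mid G=1\}=\iint\rho(x,y)\,E(\Delta Y_1\mid Z_0=x,Z_1=y,G=\infty)\,dx\,dy .
$$
With $R^2=(\log n)/3$, define
$$
\widehat\tau=2\,\mathbb P_n\Big[\Big\{I(G=1)-I(G=\infty)\frac{\rho(Z_0,Z_1)}{p_0(Z_0,Z_1)}I(Z_0^2+Z_1^2\le R^2)\Big\}\Delta Y_1\Big].
$$
The control regression is bounded by $3$, so (8) bounds the bias by $C/R$. On the disc of radius $R$, we have $1/p_0\le2\pi e^{3R^2/2}$. The variance is therefore at most $Ce^{3R^2/2}/n=Cn^{-1/2}$. This proves the upper bound.

*Lower bound.* Let $a$ be a small positive multiple of the residual from projecting $c$ on $\{1,s\}$ in $L^2(0,1)$. Since $c$ is not affine,
$$
\int_0^1a(s)\,ds=\int_0^1s\,a(s)\,ds=0,\qquad\int_0^1a(s)c(s)\,ds>0 .
$$
Let $\chi$ be smooth and compactly supported, with $\chi(u)=u$ for $|u|\le1$. For $R\ge1$, consider two structures with $Y_0=0$, $f_0=f_1=0$ and
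$$
h_\pm(s,z)=\pm a(s)\chi(z/R).
$$
In both, let the observed outcome of treated units be $Y_1=e_1$. If $a$ is small enough, both structures lie in $\mathcal P$ and satisfy the stated derivative bounds for every $R\ge1$. By Gaussian tail bounds, their ATTs are
$$
\tau_\pm=\mp\Big\{R^{-1}\int_0^1a(s)c(s)\,ds+O(e^{-R^2/C})\Big\}.
$$

The treated data have the same law under both structures. For a control unit, write $Z_s=(1-s)Z_0+sZ_1+B_s$, where $B$ is a Brownian bridge independent of the endpoints. Couple the two structures by using $B$ under $h_+$ and $-B$ under $h_-$, with the same $(Z_0,Z_1,e_1)$. If both paths stay in $[-R,R]$, both outcomes equal
$$
R^{-1}\int_0^1a(s)B_s\,ds+e_1 .
$$
The exceptional event has probability at most $Ce^{-R^2/C}$. With $R=C'\sqrt{\log n}$ and $C'$ large, the total variation distance between the two samples is at most $1/2$. Le Cam's two-point inequality gives, for all large $n$,
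$$
\max_\pm E_\pm|\widehat\tau-\tau_\pm|\ge\frac{|\tau_+-\tau_-|}{4}\ge\frac{C_1}{\sqrt{\log n}} .\qquad\blacksquare
$$
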